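# The Price of the Gist: Exact Message Width for Unbiased Estimates of Neighborhood Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersection-based structural encodings estimate the overlap of $k$-hop neighborhoods by propagating MinHash signatures. With $m$ hash functions, the Jaccard distance $\rho$ is estimated without bias and with variance at most $\rho/m$. We determine how many bits an arbitrary message-passing network needs for this guarantee, when $t$-hop overlaps are read from the states of round $t$. The answer is $(\kappa+o(1))m$ expected bits per state, where $\kappa=3.2572\ldots$ This holds with free shared randomness, as $m$ and the number of rounds grow, for identifier spaces of size between $m^4$ and $2^{o(m)}$. The lower bound assumes nothing about the update functions, and a compressed bitmap with OR aggregation attains it. If bias is allowed and only the mean squared error is constrained, we prove that $(\pi^2/(6\ln2)-o(1))m\approx2.373m$ bits are still necessary. This second bound also holds for every one-pass streaming algorithm. Both bounds exceed the $2m$ bits that suffice for centrally computed signatures.

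## 1 Introduction

Neighborhood overlaps are useful pairwise features in graph learning. Chamberlain et al. (2023) use them for link prediction, and GIST (Anonymous) feeds them to the attention layers of a Graph Transformer. Both methods compute them by message passing: a node merges the MinHash and HyperLogLog sketches of its neighbors and obtains sketches of its own ball. The GIST paper bounds the variance of this procedure and tunes the sketch sizes by experiment.

This leaves open whether a better aggregator could get the same accuracy from much smaller messages. A learned update need not be associative or idempotent. It can keep counters, compress lossily, exploit node identifiers, and behave differently in each layer.

Existing lower bounds do not give a sharp answer. Communication arguments apply to all algorithms, but determine the size only up to a constant factor (Pagh et al., 2014). Sharp constants are known for distinct counting with *linearizable* sketches, a subclass of the sketches whose state depends only on the represented set (Pettie & Wang, 2021; Pettie et al., 2021; Jiang et al., 2026).

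We obtain a sharp constant with no restriction on the aggregator. Our contributions, under the conventions of Section 3, are as follows:

- **An exact lower bound.** With enough rounds, every network that estimates $\rho$ without bias and with variance at most $\rho/m$ has width at least $(\kappa-o(1))m$ (Theorem 3.3).
- **A lower bound for biased estimates.** A mean squared error guarantee alone forces about $2.373m$ bits, both for networks and for streaming algorithms (Theorem 3.4).
- **A matching construction.** A bitmap with a closed-form, exactly unbiased decoder has width $\kappa m+O(\log U)$ for identifiers in $[U]$ (Theorem 3.5).

Thus no aggregator improves asymptotically on bitwise OR for unbiased estimation, and allowing bias saves at most a factor of $1.373$.

## 2 Motivation

**Challenge 1. A State Need Not Be a Function of the Ball.** Two nodes with equal neighborhoods may hold different states, because the information reached them by different routes. There is then no fixed set of sketch cells to analyze.

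**Challenge 2. The Final Comparison Is Too Easy.** Take $2m$ independent MinHash functions and keep one random bit of each minimizer (Li & König, 2010). Corresponding bits of two signatures differ with probability $\rho/2$. The number of mismatches divided by $m$ is therefore unbiased, with variance at most $\rho/m$. Any lower bound above $2m$ must use the way states are built.

**Observation 1: Accuracy Forces Certificates of Absence.** Say that a state *excludes* $y$ if no input producing that state contains $y$. An unbiased decoder must sometimes react when one new node joins a ball, but never when an old node is repeated. A state describing $n\gg m$ nodes must therefore exclude about an $m/n$ fraction of the identifiers. In a tree, a parent can exclude only what all its children exclude.

**Observation 2: Exponential Decay Is the Cheapest.** On a suitable random input, the probability of excluding $y$ is approximately submultiplicative in the size of the ball. This remains true when every node runs a different program. We bound the entropy of a state by a functional of this probability, and show that exponential decay minimizes the functional. Exponential decay is exactly the behavior of one OR-ed bit.

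## 3 The Width of Intersection Signatures

**Notation:** Graphs are undirected, and their nodes have distinct identifiers in $[U]$. The ball of radius $t$ around $v$ is $\mathcal N_t(v)$. For nonempty sets, $\rho(A,B)=1-|A\cap B|/|A\cup B|$. Entropies are in nats, and $h$ is the binary entropy function. Put

$$H_0=\int_0^\infty h(e^{-x})\frac{dx}{x}=1+\sum_{j\ge1}\frac{\ln(1+1/j)}{j},\qquad \kappa=\frac{H_0}{\ln2}=3.2572\ldots$$

This is the entropy constant of the Flajolet–Martin sketch, computed by Pettie & Wang (2021).

### 3.1 Networks and Their Accuracy

**Definition 3.1 (Network).** A $k$-round network has a shared random seed $\omega$, independent of the graph. Each node $v$ holds binary strings $x_v^0,\dots,x_v^k$.

- The state $x_v^0$ is a function of $\omega$ and the identifier of $v$.
- The state $x_v^t$ is an arbitrary function of $\omega$, $t$, and the identifiers and round-$(t-1)$ states of $v$ and its neighbors.
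- For $t\le k$, a decoder maps $(\omega,t,x_u^t,x_v^t)$ to an estimate $\hat\rho$ of $\rho=\rho(\mathcal N_t(u),\mathcal N_t(v))$.

The *width* is the maximum of $\mathbb E_\omega|x_v^t|$ over graphs, nodes and rounds.

Private coins can be included in $\omega$. Neither the seed nor computation time is charged.

**Definition 3.2 (Accuracy).** A network is *$(m,\eta)$-faithful* if, for all graphs, all $u,v$ and all $t\le k$,

$$|\mathbb E\hat\rho-\rho|\le\eta\rho,\qquad \mathbb E(\hat\rho-\rho)^2\le\rho/m .$$

It is *$(m,c)$-accurate* if it satisfies only $\mathbb E(\hat\rho-\rho)^2\le\rho/m+c/m^2$.

MinHash with $m$ functions has variance $\rho(1-\rho)/m$, so it is $(m,0)$-faithful. An accurate network may be biased, and may report a positive distance between equal balls.

### 3.2 Lower Bounds for Arbitrary Aggregators

**Theorem 3.3.** *For every $\delta>0$ there are $k_0,m_0$ such that the following holds. If $k\ge k_0$, $m\ge m_0$, $U\ge m^4$ and $0\le\eta\le1$, then every $(m,\eta)$-faithful $k$-round network has width at least*

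$$\big((1-\eta)^2\kappa-\delta\big)m .$$

**Theorem 3.4.** *For every $\delta>0$ and $c\ge0$ there are $k_0,m_0$ such that the following holds. If $k\ge k_0$, $m\ge m_0$ and $U\ge m^4$, then every $(m,c)$-accurate $k$-round network has width at least*

$$\Big(\frac{\pi^2}{6\ln2}-\delta\Big)m .$$

*The same bound holds for the worst-case expected space of any one-pass streaming algorithm with this accuracy. Here two streams over $[U]$, with repetitions allowed, are processed separately with a shared seed, and their Jaccard distance is estimated from the final states.*

### 3.3 Attaining the Bound with Randomized Hashing

Let the seed contain a Poisson process $\Pi$ on $(0,\infty)$ of intensity $m\,dp/p$. For each $p\in\Pi$, mark every identifier independently with probability $1-e^{-p}$. Let $b_p(A)$ indicate that $A$ contains an identifier marked for $p$.

The bitmap $b(\mathcal N_t(v))$ is the OR of the previous bitmaps of $v$ and its neighbors. Nodes store it in compressed form. Given two bitmaps, let $K_{01}$ and $K_{10}$ count the positions where they read $(0,1)$ and $(1,0)$, and output

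$$\hat\rho=2-(1-1/m)^{K_{01}}-(1-1/m)^{K_{10}}.\tag{1}$$

**Theorem 3.5.** *For $m\ge2$ and all $k,U$, this network is $(m,0)$-faithful and has width at most $\kappa m+\log_2U+1$. If $\delta>0$ is fixed and $\log U=o(m)$, then for large $m$ a variant is $(m,e^{-\Omega(m)})$-faithful and never uses more than $(\kappa+\delta)m$ bits per state.*

**Corollary 3.6.** *As $m,k\to\infty$ with $m^4\le U\le2^{o(m)}$, the least width of an $(m,0)$-faithful $k$-round network is $(\kappa+o(1))m$.*

The corollary combines Theorems 3.3 and 3.5. The theorems are proved in Appendix A.

## 4 Related Works

**Neighborhood Sketches.** Propagating sketches through a graph goes back to Cohen (1997) and Palmer et al. (2002). MinHash is due to Broder (1997). Our construction is the bitmap of Flajolet & Martin (1985) with randomized cell sizes, compressed as in Lang (2017) and Pettie & Wang (2021). The main new content of this paper is in the lower bounds.

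**Optimality.** The closest earlier result is by Pettie et al. (2021). They show that the compressed bitmap is optimal for martingale estimation among linearizable sketches, which amounts to optimizing entropy per rate of state change. Theorem 3.3 obtains the same constant $\kappa$ against arbitrary protocols, for overlap estimation. Jiang et al. (2026) find larger constants for linearizable sketches of fixed capacity. Our fixed-length variant lies outside their model, because its failure symbol depends on the history. Loukas (2020) proves bounds on the product of depth and width for other graph tasks.

**Techniques.** The set of elements consistent with a state is a standard tool in lower bounds for dynamic filters (Lovett & Porat, 2010; Kuszmaul & Walzer, 2024). Submultiplicativity is the "new better than used" property of reliability theory (Barlow & Proschan, 1975). Conditioning on random coordinates to remove correlations follows Raghavendra & Tan (2012).

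## 5 Conclusion

We determined the asymptotic width that message passing needs to estimate Jaccard distances without bias and with variance $\rho/m$. For biased decoders we fall short of an exact answer: the constant lies between $2.373$ and $3.258$. The lower bounds are worst-case statements, proved on graphs with $O(m)$ nodes, some of degree $\Theta(m)$. They do not address bounded-degree graphs, or networks that spend extra rounds on a fixed radius.

## Appendix A: Proofs

For the lower bounds, fix a set $\Omega\subset[U]$ of $m^3$ identifiers, called *items*. A *block* is a sequence of $m$ independent uniform items. We may assume that the width $M$ is at most $4m$.

A random binary string of mean length at most $M$ has entropy at most $M\ln2$ plus the entropy of its length. Hence, for any random input independent of $\omega$, every state $X$ satisfies

$$H(X\mid\omega)\le M\ln2+1+\ln(M+1)=M\ln 2+o(m).\tag{2}$$

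### A.1 From Graphs to Tree Protocols

Fix a rooted tree $\mathcal T$ with root at level $N$ and all leaves at level $1$. An *input* assigns a set $A_w\subseteq\Omega$ to each leaf $w$. For any node $v$, let $A_v$ be the union of the sets below it.

**Lemma A.1.** *For large $m$, a network with $k\ge N+1$ rounds yields messages $X_v$, for $v\in\mathcal T$, of expected length at most $M$, with the following properties.*

1. *Given $\omega$, a leaf's message is a function of its set. Every other message is a function of the children's messages.*
2. *For every $v$ and every probe set $P\subseteq\Omega$, a function $\psi_v(\omega,X_v,P)$ estimates*
$$\rho=\frac{|P\setminus A_v|}{|A_v\cup P|+f_v}$$
*with the network's guarantee. The integer $f_v\ge1$ depends only on $\mathcal T$ and $v$.*

*Proof.* To each $v\in\mathcal T$ of level $j$, attach two nodes $v',v''$ of level $j+1$ that form a triangle with $v$. Also attach a path $p_1,\dots,p_j$, where $p_i$ has level $i$ and $p_j$ is adjacent to $v''$. Give this *skeleton* fixed identifiers outside $\Omega$.

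Add the items in use as nodes of level $0$. Join each leaf $w$ to the items of $A_w$. For the probed node $v$, join its $p_1$ to the items of $P$.

Every edge changes the level by at most one. By induction on $t$, the round-$t$ state of a node of level greater than $t$ does not depend on the input or the probe. For $v\in\mathcal T$ of level $j$, put $X_v=x_v^j$. Its neighbors of level $j-1$ are its children, or its items when $j=1$. This proves the first claim. Likewise, $x_{v'}^{j+1}$ and $x_{v''}^{j+1}$ are functions of $(\omega,X_v,P)$.

A path of length at most $j+1$ from $v'$ or $v''$ reaches an item only by descending at every step. So the two balls of radius $j+1$ contain the item sets $A_v$ and $A_v\cup P$. They contain the same skeleton nodes: both contain the whole attachment at $v$, and all other skeleton nodes are reached through $v$. Applying the decoder to $v',v''$ proves the second claim. ∎

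### A.2 The Entropy of Exclusion

For $0\le b\le a$, define

$$\Gamma(a,b)=-a\ln(1-b/a)=\sum_{r\ge1}\frac{b^r}{r\,a^{r-1}},$$

with $\Gamma(0,0)=0$ and $\Gamma(a,a)=\infty$ for $a>0$. This function is convex, lower semicontinuous and homogeneous of degree one. It is nonincreasing in $a$ and nondecreasing in $b$.

**Lemma A.2.** *Let $a_1,\dots,a_n$ be independent uniform items, independent of a random variable $G$ that includes $\omega$. Let $X$ be a function of $(a_1,\dots,a_n,G)$. Let $C\subseteq\Omega$ be a function of $(X,G)$, and let $E_s\subseteq\Omega$ be a function of $(a_{<s},G)$. For an independent uniform item $y$, any $T>0$ and $z=1-e^{-T}$,*

$$H(X\mid G)\ge\sum_{s}\mathbb E\,\Gamma\big(\Pr[y\in E_s\mid y,\omega],\ z\Pr[y\in E_s\cap C\mid y,\omega]\big)-T\sum_s\Pr[a_s\in C].$$

*Proof.* Write $\mathcal F=(a_{<s},G)$. By the chain rule, $H(X\mid G)=\sum_s I(a_s;X\mid\mathcal F)$. The $s$-th term is the mean of $\mathrm{KL}(P_{X\mid\mathcal F,a_s=y}\,\|\,P_{X\mid\mathcal F})$.

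Apply $\mathrm{KL}(P\|Q)\ge\mathbb E_Pg-\ln\mathbb E_Qe^g$ with $g=-T\,\mathbf 1[y\in C]$. For fixed $y$, the divergence is at least

$$-T\Pr[y\in C\mid\mathcal F,a_s=y]-\ln\big(1-z\Pr[y\in C\mid\mathcal F]\big).$$

The first term averages to $-T\Pr[a_s\in C]$. The second is nonnegative, so we may restrict it to the $\mathcal F$-measurable event $y\in E_s$. Jensen's inequality on that event, given $(y,\omega)$, produces the $\Gamma$ term. ∎

### A.3 The Extremal Inequality

**Lemma A.3.** *Let $f:(0,\infty)\to[0,1]$ be nonincreasing, with $\int_0^\infty f=1$ and $\int_x^\infty f\le f(x)$ for almost every $x$. Then*

$$\mathcal H[f]:=\int_0^1\!\!\int_0^\infty\Gamma\big(f(\alpha x),f(x)\big)\,dx\,d\alpha\ \ge\ H_0 .$$

*Proof.* **Comparison with the exponential.** The tail $F(x)=\int_x^\infty f$ satisfies $F\le-F'$ almost everywhere, so $F(x)\le e^{-x}$. With $\Delta(x)=f(x)-e^{-x}$, this gives

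$$\int_0^x\Delta\ge0\quad\text{for all }x,\qquad\int_0^\infty\Delta=0.\tag{3}$$

Also $x(1-f(x))\le\int_0^{2x}(1-f)\le2x^2$, and $f(x)\le F(x-1)\le e^{1-x}$ for $x\ge1$. Hence $|\Delta(x)|=O(xe^{-x/2})$.

Put $\ell(d)=-\ln(1-e^{-d})$. Direct integration gives $\int_0^xe^{-s}\ell(x-s)\,ds=h(e^{-x})$. Therefore $\mathcal H[e^{-x}]=H_0$.

**Linearization.** Let $\varphi(d)=1/d-1/(e^d-1)$, which satisfies $0<\varphi(d)\le\min(1/2,1/d)$. The tangent plane to $\Gamma$ along the ray $b=ae^{-d}$ gives

$$\Gamma(a,b)\ge a\Big(\ell(d)-\frac1d+\varphi(d)\Big)+b\Big(1+\frac1d-\varphi(d)\Big),$$

with equality on that ray. Take $d=(1-\alpha)x$, subtract the identity for the exponential, and integrate over $x$. In the term containing $\Delta(\alpha x)$, substitute $x$ for $\alpha x$. The two $1/d$ terms cancel, and the result is $\int\Delta(x)k_\alpha(x)\,dx$, where

$$k_\alpha(x)=1+\frac1\alpha(\ell+\varphi)\Big(\frac{1-\alpha}{\alpha}x\Big)-\varphi((1-\alpha)x).$$

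Integrating over $\alpha$ gives $\mathcal H[f]-H_0\ge\int\Delta K$, with

$$K(x)=1+\int_0^\infty\frac{\ell(tx)}{1+t}dt+Q(x),\qquad Q(x)=\int_0^\infty\frac{\varphi(tx)}{1+t}dt-\int_0^1\varphi(tx)\,dt .$$

Each of these three integrals is $O(1+1/x)$. Together with the bound on $\Delta$, this justifies the use of Fubini's theorem.

**Monotonicity of the kernel.** The integral containing $\ell$ is decreasing in $x$. Next, $\varphi'(d)=-V(d)/d^2$, where

$$V(d)=1-\Big(\frac{d/2}{\sinh(d/2)}\Big)^2$$

is increasing. Therefore

$$x^2Q'(x)=\int_0^1\frac{V(tx)}{1+t}dt-\int_1^\infty\frac{V(tx)}{t(1+t)}dt\le V(x)\ln2-V(x)\ln2=0 .$$

So $K$ is nonincreasing. Integration by parts and (3) give $\int\Delta K\ge0$. The boundary terms vanish by the bounds on $\Delta$ and $K$. ∎

**Lemma A.4.** *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, for every $N$, the following holds for some $\varepsilon>0$. Suppose $S_0=1$, $S_1,\dots,S_N\in[0,1]$, and $S_j\le S_iS_{j-i}+\varepsilon$ for all $1\le i<j\le N$. Then*

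$$\sum_{j=1}^N\frac1j\sum_{i=0}^{j-1}\Gamma(S_i+\varepsilon,S_j)\ge(H_0-\gamma)\sum_{j=1}^NS_j-C_\gamma .$$

*Proof.* First take $\varepsilon=0$, and put $S_j=0$ for $j>N$. The extended sequence is nonincreasing and submultiplicative. If no constant works for all $N$, there are such sequences with $\sigma=\sum_{j\ge1}S_j\to\infty$ whose left side is at most $(H_0-\gamma)\sigma$.

The functions $f_\sigma(x)=S_{\lceil\sigma x\rceil}$ have integral $1$. Thus $f_\sigma(2)\le1/2$, and submultiplicativity gives $f_\sigma(x)\le2^{-\lfloor x/3\rfloor}$ once $\sigma\ge1$. By Helly's selection theorem and dominated convergence, a subsequence converges to a nonincreasing $f$ of integral $1$. The inequality $\sum_{j>i}S_j\le\sigma S_i$ passes to the limit as $\int_x^\infty f\le f(x)$ almost everywhere.

The left side divided by $\sigma$ equals

$$\int_0^1\!\!\int_0^\infty\Gamma\big(S_{\lfloor\alpha\lceil\sigma x\rceil\rfloor},S_{\lceil\sigma x\rceil}\big)\,dx\,d\alpha .$$

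By lower semicontinuity, Fatou's lemma and Lemma A.3, its lower limit is at least $\mathcal H[f]\ge H_0$. This is a contradiction.

Now increase the constant by $1$ and fix $N$. If there were counterexamples with $\varepsilon\to0$, a subsequence would converge in $[0,1]^N$. By lower semicontinuity, its limit would contradict the case $\varepsilon=0$. ∎

### A.4 Proof of Theorem 3.3

Choose, in order, a small $\gamma$, a large $N$, the $\varepsilon$ of Lemma A.4, a large $R$, and a large $m$. Apply Lemma A.1 to the complete $R$-ary tree with $N$ levels.

**Step 1: Consistent items.** For fixed $\omega$, let $D_v(x)$ be the union of the sets $A_v$ over all inputs with $X_v=x$. Write $D_v=D_v(X_v)$. Then:

(a) $A_v\subseteq D_v$.

(b) $D_w\subseteq D_v$ for every descendant $w$ of $v$.

(c) For almost every $\omega$, we have $\psi_v(\omega,X_v,\{y\})=0$ whenever $y\in D_v$.

Part (a) is immediate. For (b), let $y\in D_w$. Replace the input below $w$ by one that contains $y$ and gives the same $X_w$. This leaves $X_v$ unchanged.

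For (c), some input with the same $X_v$ contains $y$. On that input $\rho=0$, so faithfulness forces $\hat\rho=0$ almost surely. There are finitely many inputs and probes, so one null set of seeds covers all exceptions.

**Step 2: The hard distribution.** For $v$ of level $j$, define a distribution $\mathcal D_v$ on the inputs below $v$. Give $v$ a list of $j$ independent blocks. Each child receives its parent's list with one uniformly random position deleted, and all deletions are independent. A leaf's set consists of the items in its single block.

For a fixed seed $\omega$ and item $y$, put

$$s_v=\Pr_{\mathcal D_v}[y\notin D_v].$$

Fix an input in the support of $\mathcal D_v$, and a probe $\{y\}$ with $y\notin A_v$. Then $\rho\ge1/((j+1)m)$ for large $m$. Faithfulness gives $\mathbb E\hat\rho\ge(1-\eta)\rho$ and $\mathbb E\hat\rho^2\le\rho/m+3\rho^2$. By Cauchy–Schwarz,

$$\Pr_\omega[\hat\rho\ne0]\ge\frac{(\mathbb E\hat\rho)^2}{\mathbb E\hat\rho^2}\ge\frac{(1-\eta)^2}{j+4}.$$

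Using (c) and averaging over a uniform $y$, we obtain

$$\mathbb E_{\omega,y}\,s_v\ge\Big(1-\frac N{m^2}\Big)\frac{(1-\eta)^2}{j+4}.\tag{4}$$

**Step 3: The entropy at one node.** For $1\le i<j$, let $E(i)$ be the intersection of the sets $\Omega\setminus D_w$ over all descendants $w$ that receive exactly the first $i$ blocks of $v$. An empty intersection is $\Omega$, and $E(0)=\Omega$. Put $g_v(i)=\Pr_{\mathcal D_v}[y\in E(i)]$.

Apply Lemma A.2 to the $jm$ items of $v$, with $G$ consisting of $\omega$ and the deletions. Take $C=\Omega\setminus D_v$, and take $E_s=E(i)$ for positions $s$ in block $i+1$. By (a), $C$ contains no $a_s$. By (b), $C\subseteq E_s$. Letting $T\to\infty$ and using (2),

$$M\ln2+o(m)\ge m\,\mathbb E_{\omega,y}\sum_{i=0}^{j-1}\Gamma\big(g_v(i),s_v\big).\tag{5}$$

**Step 4: Submultiplicativity along a random path.** Different nodes may run different programs, so $s_v$ need not depend only on the level. Fix $(\omega,y)$. Choose a uniform leaf-to-root path $v_1,\dots,v_N$, and put $S_j=s_{v_j}$ and $S_0=1$.

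Call the path *good* if, for all $1\le i<j\le N$, at least an $R^{-1/2}$ fraction of the level-$i$ descendants $w$ of $v_j$ satisfy $s_w\le S_i$. Given $v_j$, the node $v_i$ is uniform among those descendants. Hence the path is good with probability at least $1-N^2R^{-1/2}$.

We claim that, for large $R$, every good path satisfies

$$g_{v_j}(i)\le S_i+\varepsilon,\qquad S_j\le S_iS_{j-i}+\varepsilon\qquad(1\le i<j\le N).\tag{6}$$

At least $\sqrt R$ child subtrees of $v_j$ contain a level-$i$ node $w$ with $s_w\le S_i$. The same holds with $j-i$ in place of $i$. Choose two disjoint groups of $\lfloor\sqrt R/2\rfloor$ child subtrees, one group for each level, and fix one such node in each subtree.

Reveal the deletions on the paths from $v_j$ to these nodes. The nodes receive independent, uniformly random sets of block positions of the appropriate sizes. Except with probability

$$2(1-2^{-N})^{\lfloor\sqrt R/2\rfloor}\le\varepsilon,$$

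some node $w$ of the first group receives the first $i$ blocks, and some node $w'$ of the second group receives the remaining $j-i$ blocks.

Given the revealed deletions, the inputs below $w$ and $w'$ are independent, with laws $\mathcal D_w$ and $\mathcal D_{w'}$. The event $y\in E(i)$ implies $y\notin D_w$. By (b), the event $y\notin D_{v_j}$ implies both $y\notin D_w$ and $y\notin D_{w'}$. This proves (6).

**Step 5: Summation over levels.** Apply (5) at $v_j$, multiply by $1/j$, sum over $j$, and average over the path. Discard the nonnegative contribution of bad paths. On good paths use (6), the monotonicity of $\Gamma$, and Lemma A.4. For $R\ge N^6$, discarding bad paths removes at most $1$ from $\mathbb E\sum_jS_j$. With (4), we get

$$\Big(\frac{M\ln2}{m}+o(1)\Big)\sum_{j=1}^N\frac1j\ \ge\ (H_0-\gamma)\Big((1-\eta)^2\sum_{j=1}^N\frac1{j+4}-1-o(1)\Big)-C_\gamma .$$

Both sums are $\ln N+O(1)$, and $C_\gamma$ does not depend on $N$. Taking $\gamma$ small and then $N$ large proves the theorem with $k_0=N+1$. ∎

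### A.5 Proof of Theorem 3.4

Use a tree with a spine $v_1,\dots,v_N$, where $v_1$ holds block $1$. For $j>1$, the node $v_j$ has the child $v_{j-1}$ and a path descending to a leaf that holds block $j$. The blocks are independent.

By Lemma A.1, $X_j=X_{v_j}$ is a function of $\omega$, $X_{j-1}$ and block $j$. Probes are answered from $(\omega,X_j)$ and the probe. A streaming algorithm has the same two properties: compare the first $j$ blocks with the same stream followed by the probe. We use only these properties.

Fix $N$ and $\theta\in(0,1)$, and let $m\to\infty$. Densities are taken with respect to the uniform measure $\mu$ on $\Omega$. Property (c) may now fail, so we first construct approximate sets of excluded items.

**Step 1: Removing correlations.** Fix $j$, and put $n=jm$ and $q=\lceil\ln m\rceil$. Let $\pi$ be an independent uniform permutation of the first $n$ positions. Define

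$$Y_i=a_{\pi(i)},\qquad Z_r=\big(\omega,X_j,(\pi(i),Y_i)_{i\le r}\big),\qquad e_r=I(Y_{r+1};Z_r).$$

The variables $Y_{r+1},\dots,Y_n$ are exchangeable given $Z_r$, so $e_r$ is nondecreasing. They are also mutually independent, and independent of the part of $Z_r$ other than $X_j$. Therefore $(n-r)e_r\le H(X_j\mid\omega)=O(m)$.

It follows that some $r\le\sqrt m$ has $e_{r+q}-e_r=O(q/\sqrt m)$. Fix this $r$. Then

$$\sum_{i=1}^qI(Y_{r+i};Y_{r+1},\dots,Y_{r+i-1}\mid Z_r)\le q(e_{r+q}-e_r)=O(q^2/\sqrt m).$$

Let $L$ be the density of $Y_{r+1}$ given $Z_r$. Replace $Y_{r+1},\dots,Y_{r+q}$ by conditionally independent samples from $L$. By Pinsker's inequality, this changes their joint law with $Z_r$ by $o(1/q)$ in total variation.

**Step 2: Many items are nearly excluded.** Put $C_j=\{y:L(y)\le\theta^2\}$. For a uniform position $s\le n$, we claim

$$\Pr[a_s\in C_j]\le\theta^2+o(1),\qquad\mathbb E\mu(C_j)\ge(1+\sqrt j)^{-2}-o(1).\tag{7}$$

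The first bound follows from the definition of $C_j$ and from $r/n=o(1)$.

For the second, form a probe from $Y_{r+1},\dots,Y_{r+q}$ by replacing each entry, independently with probability $p$, by a fresh uniform item. Let $B\sim\mathrm{Bin}(q,p)$ count the replacements. Except with probability $O(1/m)$, all block items and fresh items are distinct. In that case $\rho=B/(n+B+O(1))\le B/n$.

Let $\hat p$ be $n\hat\rho/q$ clipped to $[0,1]$. The accuracy guarantee and the triangle inequality give

$$\|\hat p-p\|_2\le\frac nq\sqrt{\frac{qp}{nm}+\frac c{m^2}}+\sqrt{\frac pq}+O(m^{-1/2})=\big(\sqrt j+1+o(1)\big)\sqrt{\frac pq},\tag{8}$$

uniformly for $p$ in compact subsets of $(0,1)$. Since $\hat p$ is bounded, Step 1 shows that (8) also holds when the probe entries are conditionally independent with density $(1-p)L+p$.

In that model, for $p\le1/2$, the Fisher information of $Z_r$ and the probe is

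$$\mathcal I(p)=q\,\mathbb E\int\frac{(1-L)^2}{(1-p)L+p}\,d\mu\le q\Big(\frac{\mathbb E\mu(C_j)}p+\frac2{\theta^2}+2\Big).$$

Indeed, the integrand is at most $1/p$ on $C_j$, and at most $2/L+2L$ elsewhere.

We use the van Trees inequality (Gill & Levit, 1995). For a smooth prior that vanishes at the ends of its interval and has finite Fisher information $\mathcal I_0$, every estimator has Bayes mean squared error at least $1/(\mathbb E\,\mathcal I(p)+\mathcal I_0)$. Take such a prior on $[p_0,(1+\beta)p_0]\subset(0,1/2)$. Comparing with (8) and using $q\to\infty$,

$$\mathbb E\mu(C_j)\ge\frac1{(1+\beta)(1+\sqrt j)^2}-p_0\Big(\frac2{\theta^2}+2\Big)-o(1).$$

The set $C_j$ does not depend on $p_0$ or $\beta$. Letting both tend to zero proves (7).

**Step 3: Making the sets nested.** Let $G$ consist of $\omega$ and the positions $\pi(1),\dots,\pi(r)$ chosen for all $j$. Let $X_i'$ be $X_i$ together with the items at those chosen positions that lie in the first $i$ blocks. This adds at most $N\sqrt m\ln|\Omega|=o(m)$ to the entropy. For $i\le j$, the set $C_j$ is a function of $X_i'$, $G$ and the blocks after block $i$.

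Let $L_i$ be the density, given $(X_i',G)$, of the item at a uniform position in the first $i$ blocks. Define

$$\widetilde C_i=\{L_i\le\theta\},\qquad E(i)=\bigcap_{1\le l\le i}\widetilde C_l,\qquad S_i=\mathbb E\mu(E(i)).$$

Then $1=S_0\ge S_1\ge\dots\ge S_N$. The later blocks are independent of $G$ and the first $i$ blocks. So for $1\le i\le j$ and $s$ uniform in the first $i$ blocks,

$$\theta\,\mathbb E\mu(C_j\setminus\widetilde C_i)\le\mathbb E\int_{C_j}L_i\,d\mu=\Pr[a_s\in C_j]\le N\theta^2+o(1).$$

Together with (7), this gives

$$S_j\ge(1+\sqrt j)^{-2}-N^2\theta-o(1).\tag{9}$$

**Step 4: Summation over levels.** Apply Lemma A.2 to $X_j'$, with $C=\widetilde C_j$ and with $E_s=E(i)$ in block $i+1$. We have $E(i)\cap\widetilde C_j\supseteq E(j)$ and $\sum_s\Pr[a_s\in\widetilde C_j]\le jm\theta$. By convexity of $\Gamma$,

$$\frac{M\ln2}m+o(1)\ge\sum_{i=0}^{j-1}\Gamma(S_i,zS_j)-Tj\theta .$$

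Put $\sigma=\sum_{j=1}^NS_j$. Monotonicity gives $\sum_{j=1}^NS_{\lfloor\alpha j\rfloor}\le(1+\sigma)/\alpha$ for $0<\alpha<1$. Since $\Gamma$ is convex and homogeneous,

$$\begin{aligned}\sum_{j=1}^N\frac1j\sum_{i=0}^{j-1}\Gamma(S_i,zS_j)&=\int_0^1\sum_{j=1}^N\Gamma(S_{\lfloor\alpha j\rfloor},zS_j)\,d\alpha\\&\ge\int_0^1\Gamma\Big(\frac{1+\sigma}\alpha,z\sigma\Big)d\alpha=(1+\sigma)\sum_{l\ge1}\frac1{l^2}\Big(\frac{z\sigma}{1+\sigma}\Big)^l .\end{aligned}$$

The last expression increases with $\sigma$. Use (9), and let $m\to\infty$, then $\theta\to0$, then $T\to\infty$. With $\sigma_N=\sum_{j=1}^N(1+\sqrt j)^{-2}=\ln N+O(1)$, we obtain

$$\liminf_{m\to\infty}\frac{M\ln2}m\ge\frac{1+\sigma_N}{\sum_{j=1}^N1/j}\ \sum_{l\ge1}\frac1{l^2}\Big(\frac{\sigma_N}{1+\sigma_N}\Big)^l .$$

The right side tends to $\pi^2/6$ as $N\to\infty$. ∎

### A.6 Proof of Theorem 3.5

**Accuracy.** For nonempty $A,B$, put $\alpha=|A|/|A\cup B|$ and $\beta=|B|/|A\cup B|$, so that $\rho=2-\alpha-\beta$. By Poisson marking, $K_{01}$ and $K_{10}$ are independent Poisson variables. The first has mean

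$$m\int_0^\infty\big(e^{-p|A|}-e^{-p|A\cup B|}\big)\frac{dp}p=m\ln(1/\alpha),$$

and the second has mean $m\ln(1/\beta)$.

The Poisson generating function shows that $(1-1/m)^{K_{01}}$ has mean $\alpha$ and variance

$$\alpha^2(\alpha^{-1/m}-1)\le\alpha(1-\alpha)/m,$$

where we used the concavity of $x^{1/m}$. The same holds for $\beta$. Thus (1) is unbiased, and

$$\operatorname{Var}\hat\rho\le\frac{\alpha(1-\alpha)+\beta(1-\beta)}m\le\frac{\rho-\rho^2/2}m.\tag{10}$$

**Width.** Given $\Pi$, let $P_n$ be the law of the bitmap of an $n$-element set. Almost surely, only finitely many $p>1$ carry a zero and only finitely many $p\le1$ carry a one. So $P_n$ is discrete.

Encode bitmaps with a Shannon code for $U^{-1}\sum_{n=1}^UP_n$. The length for an $n$-element set is at most $W/\ln2+\log_2U+1$, where $W=-\ln P_n(b)$. Since the bits are independent given $\Pi$,

$$\mathbb EW=m\int_0^\infty h(e^{-np})\frac{dp}p=mH_0 .$$

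**Fixed length.** For $s<1$ we have $\mathbb Ee^{sW}=e^{m\Lambda(s)}$, where

$$\Lambda(s)=\int_0^\infty\Big(e^{-(1-s)x}+(1-e^{-x})^{1-s}-1\Big)\frac{dx}x$$

is finite, $\Lambda(0)=0$ and $\Lambda'(0)=H_0$. By Chernoff's bound, a codeword is longer than $(\kappa+\delta/2)m$ with probability $e^{-\Omega(m)}$.

Replace every such codeword by a failure symbol, using one flag bit. Propagate failures, and let the decoder return $0$ when it sees one. A graph has at most $U^2$ distinct balls, so the probability $\xi$ of any failure is $e^{-\Omega(m)}$.

If $\rho=0$, the output is still always zero. Otherwise $\rho\ge1/U$. By Cauchy–Schwarz, the bias is at most $\sqrt{2\xi}\le e^{-\Omega(m)}\rho$. The mean squared error grows by at most $\xi\rho^2$, which the slack in (10) absorbs for large $m$. ∎
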